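# The Price of Linear Feedback in Quadratic Transfer Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer stabilization, an unknown linear target system is located in the intersection of two sets: a spectral-norm ball around a source system, and the set of systems that explain a few noisy target samples. One then looks for a linear gain and a quadratic Lyapunov function common to the intersection. We ask how much is lost because the feedback is linear. We keep the common quadratic Lyapunov function, and measure the loss by the factor by which the radius of the ball and the disturbance bound can both be enlarged when nonlinear state feedback is allowed. For the ball alone the factor is one. For the intersection, we prove that its worst-case value is, up to universal constants, $\min\{n,m,N,1+\log\chi\}$. Here $n$, $m$ and $N$ are the numbers of states, inputs and target samples, and $\chi$ is the condition number of the disturbance bound. The upper bound comes with a linear matrix inequality (LMI) for the gain. The lower bound is achieved by a switching law that uses one actuator at a time.

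**Index Terms.** Data-driven control, transfer stabilization, quadratic stabilizability, nonlinear feedback

## I. Introduction

Direct data-driven control works with the set of all models that could have produced the measurements, and asks for one controller that serves the whole set. When the disturbance has bounded energy, this set is a matrix ellipsoid. A linear gain with a common quadratic Lyapunov function can then be obtained from an LMI without conservatism [2]–[4]. Prior knowledge can be added as further constraints [5], and recent works refine the description of the set [6], [7].

Transfer stabilization, introduced by Li, De Persis, Tesi and Monshizadeh [1], addresses a *target* system whose data are too few for this approach. A well-known *source* system is assumed to lie within distance $\epsilon$ of the target. The design is carried out on the intersection of the ball around the source with the data-consistent set of the target. See [8] for a related use of a similar system in identification.

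The design in [1] fixes the form $u=Kx$ from the outset. For a single norm-bounded uncertainty this is harmless: Rotea and Khargonekar [9] showed, in continuous time, that quadratic stabilizability implies quadratic stabilizability by a linear gain. For structured uncertainty the implication fails, by an example of Petersen [10]. Blanchini and Megretski [11] gave a separation under time-varying uncertainty without prescribing a quadratic Lyapunov function. The set used in transfer stabilization falls between these cases, since it is defined by just two unstructured constraints. We are not aware of any work that decides whether nonlinear feedback helps on this set, or by how much.

#### Contribution

We determine the worst-case advantage of nonlinear over linear state feedback, up to universal constants, when both must admit a common quadratic Lyapunov function.

Suppose that some state feedback quadratically stabilizes the intersection after $\epsilon$ and the disturbance bound have been multiplied by a universal constant times $\min\{n,m,N,1+\log\chi\}$. We show that a linear gain then quadratically stabilizes the original intersection. In particular, for single-input systems the loss is bounded independently of the state dimension and of the data.

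Conversely, for every $N\ge10$ we construct an instance with $N$ states, inputs and samples that no linear gain quadratically stabilizes. A switching law does so even when both bounds are multiplied by $N/10$.

The upper bound uses Gaussian rounding of a semidefinite program in the manner of [12], [13]. It also uses a construction from interpolation theory due to Sedaev and Semenov [14], [15] (see [16]), and well-conditioned bases as in $\ell_1$ regression [17]. The lower bound uses equally spaced planar directions, as in [12], and an averaging argument familiar from the matrix cube theorem [18].

#### Outline

Section II fixes notation and formulates the problem. Section III-A proves the upper bound and Section III-B the lower bound. Section IV examines two cases analytically, and Section V concludes. Three technical lemmas are proved in the Appendix.

## II. Problem setup

### A. Notation and preliminaries

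We write $|x|$ for the Euclidean norm, $|x|_P^2:=x^\top Px$, and $\|X\|$ for the spectral norm. The *number of scales* $\nu(X)$ of a matrix $X$ is the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain a singular value of $X$. Thus $\nu(X)\le\operatorname{rank}X$, and $\nu(X)\le2+\log_2\operatorname{cond}X$ if $X$ is nonsingular.

Expectation and probability are denoted by $\mathbb E$ and $\mathbb P$. All Gaussian vectors are centered and may be degenerate. We use the following estimates, of the type found in [12], [13].

**Lemma 1.** Let $Q,R,S$ be quadratic forms in a Gaussian vector, with $R$ and $S$ positive semidefinite.

- (i) If $\mathbb EQ\ge0$, then $\mathbb P(Q\ge0)\ge1/60$.
- (ii) If $\mathbb ER\le1/4$ and $\mathbb ES>0$, then $\mathbb Ee^{R-S}\le(\mathbb ES)^{-1/2}$.
- (iii) If $\mathbb ER\le\mathbb ES$, then $\mathbb P(R>\lambda^2S)\le2/\lambda$ for all $\lambda>0$.

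### B. Price of Linearity Problem

The target system is
$$x(i+1)=A_Tx(i)+B_Tu(i)+d(i),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m .$$
We identify a pair $(A,B)$ with $\Theta=[A\ B]\in\mathbb R^{n\times p}$, where $p:=n+m$. An experiment of length $N$ gives
$$X_0:=[x(0)\cdots x(N-1)],\quad X_1:=[x(1)\cdots x(N)],\quad U_0:=[u(0)\cdots u(N-1)].$$
We set $W:=\left[\begin{smallmatrix}X_0\\U_0\end{smallmatrix}\right]$.

**Assumption 1.** A source system $\Theta_S$, a scalar $\epsilon>0$ and a matrix $\Delta\in\mathbb R^{n\times n}$ are known such that
$$\|[A_T\ B_T]-\Theta_S\|\le\epsilon,\qquad \sum_{i<N}d(i)d(i)^\top\preceq\Delta\Delta^\top .$$

For $\kappa\ge1$, define
$$\mathcal I(\kappa):=\big\{\Theta:\ \|\Theta-\Theta_S\|\le\kappa\epsilon,\ \ (X_1-\Theta W)(X_1-\Theta W)^\top\preceq\kappa^2\Delta\Delta^\top\big\}.$$
The set $\mathcal I(1)$ is the intersection studied in [1]. It is compact and contains the target. For noisy source data, [1] replaces the ball by a larger ball around an estimate of the source, which gives a set of the same form.

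We say that a map $f:\mathbb R^n\to\mathbb R^m$ *quadratically stabilizes* a set $\mathcal C$ with the matrix $P\succ0$ if $V(x):=x^\top P^{-1}x$ satisfies
$$V(Ax+Bf(x))<V(x)\qquad\text{for all }x\ne0\text{ and }[A\ B]\in\mathcal C. \tag{1}$$
No regularity is required of $f$. For $f(x)=Kx$, condition (1) is equivalent to
$$(A+BK)P(A+BK)^\top\prec P\qquad\text{for all }[A\ B]\in\mathcal C. \tag{2}$$
By compactness, (2) with $\mathcal C=\mathcal I(1)$ is the design problem [1, (12)].

**Problem 1.** Consider all instances that satisfy Assumption 1 and have at most $n$ states, at most $m$ inputs, at most $N$ samples, and $\operatorname{cond}\Delta\le\chi$, where $1\le\chi\le\infty$. Let $\kappa^\star(n,m,N,\chi)$ be the infimum of those $\kappa\ge1$ for which every such instance has the following property: if some map quadratically stabilizes $\mathcal I(\kappa)$, then some linear gain quadratically stabilizes $\mathcal I(1)$. Determine the order of $\kappa^\star$.

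## III. Main results

We first bound the loss on each instance. We then construct instances for which the bound has the right order.

### A. From nonlinear feedback to a linear gain

**Theorem 1.** There is a universal constant $c$ with the following property. Let Assumption 1 hold and set
$$\nu:=\min\{m,\nu(W),\nu(\Delta)\}.$$
If some map quadratically stabilizes $\mathcal I(c(1+\nu))$ with the matrix $P$, then some linear gain quadratically stabilizes $\mathcal I(1)$ with the same $P$.

The proof needs four more lemmas. The first produces a Gaussian vector when no gain is found. The second turns a suitable realization of that vector into a state at which every input fails.

Fix $\Theta_0\in\mathbb R^{n\times p}$ and $P\succ0$. For $\xi,\xi'\in\mathbb R^n$ and $y\in\mathbb R^p$, write
$$z=(z_x,z_u):=\Theta_0^\top\xi+y\in\mathbb R^n\times\mathbb R^m .$$
Define
$$\mathcal V:=\{(\xi,\xi',y):z_u=0\},\qquad Q(\xi,\xi',y):=|z_x|_P^2-|\xi|_P^2-|\xi'|_P^2 .$$

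**Lemma 2.** Let $\alpha_s$ and $\beta_s$ be finitely many positive semidefinite quadratic forms on $\mathbb R^n$ and $\mathbb R^p$, respectively, with $\beta_0$ positive definite. At least one of the following holds.

(I) There are $K$ and $\tau_s\ge0$ such that, for all $(\xi,y)\ne0$,
$$|z_x+K^\top z_u|_P^2<|\xi|_P^2+\sum_s\tau_s\big(\beta_s(y)-\alpha_s(\xi)\big). \tag{3}$$

(II) There is a Gaussian vector $(\xi,\xi',y)\in\mathcal V$, with $(\xi,\xi')\ne0$ almost surely, such that
$$\mathbb EQ\ge0,\qquad\mathbb E\beta_s(y)\le\mathbb E[\alpha_s(\xi)+\alpha_s(\xi')]\quad\text{for all }s. \tag{4}$$

In case (I), the inequality in (2) holds for every $\Theta$ that satisfies $\beta_s((\Theta-\Theta_0)^\top\xi)\le\alpha_s(\xi)$ for all $s$ and $\xi$.

*Proof of Lemma 2.* Put $\Gamma_s:=\alpha_s(\xi)+\alpha_s(\xi')-\beta_s(y)$.

Suppose first that $Q+\sum_s\tau_s\Gamma_s$ is negative definite on $\mathcal V$ for some $\tau_s\ge0$. After a small perturbation, $\tau_0>0$. Let $\Psi(\xi,y)$ be the right side of (3). Taking $\xi=0$ and $y=0$ shows that $|\cdot|_P^2-\sum_s\tau_s\alpha_s$ is positive definite. Hence so is $\Psi$. Taking $\xi'=0$ shows that $|z_x|_P^2<\Psi$ at the nonzero points of the subspace $\{z_u=0\}$.

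Let $\Omega$ be the $\Psi$-orthogonal projection onto this subspace. Then $|z_x\circ\Omega|_P^2<\Psi$ at all nonzero points. The linear map $z_x\circ\Omega-z_x$ vanishes on the kernel of $z_u$, so it equals $K^\top z_u$ for some $K$. This is (3).

If no such $\tau_s$ exist, we separate the convex set $\{Q+\sum_s\tau_s\Gamma_s:\tau_s\ge0\}$ from the open cone of negative definite forms on $\mathcal V$. This gives a nonzero covariance on $\mathcal V$ for which $\mathbb EQ\ge0$ and $\mathbb E\Gamma_s\ge0$ for all $s$. If $(\xi,\xi')$ vanished almost surely, so would $y$, because $\mathbb E\Gamma_0\ge0$. Hence the Gaussian vector $(\xi,\xi')$ has nonzero covariance and is almost surely nonzero.

For the last claim, put $y=(\Theta-\Theta_0)^\top\xi$ in (3). This gives $|(A+BK)^\top\xi|_P<|\xi|_P$ for $\xi\ne0$. $\square$

**Lemma 3.** Let $(\xi,\xi',y)\in\mathcal V$ satisfy $Q\ge0$ and $(\xi,\xi')\ne0$, and put $x:=Pz_x$. Suppose that a random pair $(t,\Theta)\in\mathbb R\times\mathcal C$, taking finitely many values, satisfies $\mathbb Et=0$, $\mathbb Et^2=1$ and
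$$\mathbb E\big[(\xi+t\xi')^\top(\Theta-\Theta_0)w\big]=y^\top w\qquad\text{for all }w=(x,u),\ u\in\mathbb R^m. \tag{5}$$
Then no map quadratically stabilizes $\mathcal C$ with $P$.

*Proof of Lemma 3.* We have $V(x)=|z_x|_P^2\ge|\xi|_P^2+|\xi'|_P^2>0$. For any $u$, the identity $z_u=0$, (5) and the Cauchy–Schwarz inequality give
$$V(x)=z^\top w=\mathbb E[(\xi+t\xi')^\top\Theta w]\le\big(|\xi|_P^2+|\xi'|_P^2\big)^{1/2}\big(\mathbb EV(\Theta w)\big)^{1/2}.$$
Hence $\mathbb EV(\Theta w)\ge V(x)$, and (1) fails at $x$. $\square$

We next describe the geometry of the intersection. Let
$$\mathcal B:=\{E\in\mathbb R^{n\times p}:\ |E^\top\xi|\le\epsilon|\xi|,\ \ |W^\top E^\top\xi|\le|\Delta^\top\xi|\ \text{ for all }\xi\}.$$
For any $\Theta_0\in\mathcal I(1)$ and $r\ge0$, the triangle inequality gives
$$\mathcal I(1)\subseteq\Theta_0+2\mathcal B,\qquad\Theta_0+r\mathcal B\subseteq\mathcal I(1+r). \tag{6}$$

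Let $a_1,\dots,a_p$ be the eigenvalues of $WW^\top$, and $b_1,\dots,b_n$ those of $\Delta\Delta^\top/\epsilon^2$. The coordinates $y_i$ and $\xi_j$ below refer to corresponding orthonormal eigenbases. Put $\phi_0:=1$ and $\phi_s(a):=\min\{1,a/s\}$ for $s>0$. For $s\in\{0,a_1,\dots,a_p\}$, define
$$\beta_s(y):=\sum_i\phi_s(a_i)y_i^2,\qquad\alpha_s(\xi):=8\epsilon^2\sum_j\phi_s(b_j)\xi_j^2. \tag{7}$$
Finally, let $\mathcal T$ be the set of entrywise nonnegative $p\times n$ matrices $T$ such that
$$\sum_iT_{ij}\le1,\qquad\sum_ia_iT_{ij}\le b_j\qquad\text{for all }j .$$

The following lemma is a finite-dimensional version of the construction in [14], [15].

**Lemma 4.**

- (i) If $E\in2\mathcal B$, then $\beta_s(E^\top\xi)\le\alpha_s(\xi)$ for all $s$ and $\xi$.
- (ii) Let $\bar p\in\mathbb R^p$ and $\bar q\in\mathbb R^n$ be nonnegative, with $\sum_i\phi_s(a_i)\bar p_i\le\sum_j\phi_s(b_j)\bar q_j$ for all $s\in\{0,a_1,\dots,a_p\}$. Then $\bar p=T\bar q$ for some $T\in\mathcal T$.
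- (iii) If $T\in\mathcal T$ and $y_i^2\le\epsilon^2\sum_jT_{ij}\xi_j^2$ for all $i$, then $y=E^\top\xi$ for some $E\in\mathcal B$.

The last lemma gives the dependence on the number of inputs. The subspace in it is random and may be correlated with the weights.

**Lemma 5.** There is a universal constant $c_1$ with the following property. Let $\bar x,y\in\mathbb R^p$ be linear functions of a Gaussian vector. Let $\omega_i\ge0$ be such that $\omega_i^2$ is a quadratic form in the same vector and $\mathbb E\omega_i^2=\mathbb Ey_i^2$. Let $\mathcal U\subseteq\mathbb R^p$ be a fixed subspace of dimension at most $m$. Then, with probability at least $74/75$,
$$\sum_i|y_iw_i|\le c_1(m+1)\sum_i\omega_i|w_i|\qquad\text{for all }w\in\mathbb R\bar x+\mathcal U .$$

*Proof of Theorem 1.* Set $c_2:=\max\{600,c_1\}$, $\Lambda:=c_2(1+\nu)$ and $c:=1+6c_2$. Fix $\Theta_0\in\mathcal I(1)$ and apply Lemma 2 to the forms (7). In case (I), the conclusion follows from (6) and Lemma 4(i). We show that case (II) contradicts the hypothesis.

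Take the Gaussian vector in (II), and put
$$x:=Pz_x,\qquad\hat\xi_j:=(\xi_j^2+\xi_j'^2)^{1/2},\qquad q_j:=8\epsilon^2\hat\xi_j^2 .$$
By (4) and Lemma 4(ii), there is a deterministic $T\in\mathcal T$ with
$$\mathbb Ey_i^2=\mathbb E(Tq)_i\qquad\text{for all }i. \tag{8}$$

We claim that, with probability at least $74/75$, there exist $y'\in\mathbb R^p$ and $T'\in\Lambda^2\mathcal T$ such that
$$y_i'^2\le(T'q)_i\ \text{ for all }i,\qquad(y'-y)^\top(x,u)=0\ \text{ for all }u. \tag{9}$$
We distinguish three cases. In the first two we take $y'=y$, set $\lambda:=300(1+\nu)$, and read $0/0$ as $0$.

*Case $\nu=\nu(W)$.* Group the indices $i$ by the dyadic interval that contains $\sqrt{a_i}$, with one more group for $a_i=0$. There are at most $\nu+1$ groups, and $a_i\le4a_l$ whenever $i$ and $l$ lie in the same group.

For each group $I$, let
$$R_I:=\sum_{i\in I}y_i^2,\qquad S_I:=\sum_{i\in I}(Tq)_i .$$
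These have equal means by (8). By Lemma 1(iii), the inequalities $R_I\le\lambda^2S_I$ all hold with probability at least $74/75$. On this event, define
$$T'_{ij}:=\frac{y_i^2}{S_I}\sum_{l\in I}T_{lj},\qquad i\in I .$$
Then $(T'q)_i=y_i^2$, and
$$\sum_{i\in I}T'_{ij}\le\lambda^2\sum_{l\in I}T_{lj},\qquad\sum_{i\in I}a_iT'_{ij}\le4\lambda^2\sum_{l\in I}a_lT_{lj}.$$
Hence $T'\in4\lambda^2\mathcal T\subseteq\Lambda^2\mathcal T$.

*Case $\nu=\nu(\Delta)$.* Group the indices $j$ in the same way, using the singular values of $\Delta$. For each group $J$, let $\bar b_J:=\max_{j\in J}b_j$ and
$$S_J:=\sum_{j\in J}q_j,\qquad\theta_{iJ}:=\frac{\sum_{j\in J}T_{ij}\,\mathbb Eq_j}{\mathbb Ey_i^2}.$$
By (8), $\sum_J\theta_{iJ}y_i^2=y_i^2$ almost surely. Since $T\in\mathcal T$,
$$\mathbb E\sum_i\theta_{iJ}y_i^2\le\mathbb ES_J,\qquad\mathbb E\sum_ia_i\theta_{iJ}y_i^2\le\bar b_J\,\mathbb ES_J .$$
We apply Lemma 1(iii) at most $2(\nu+1)$ times. With probability at least $74/75$, all groups satisfy
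$$\sum_i\theta_{iJ}y_i^2\le\lambda^2S_J,\qquad\sum_ia_i\theta_{iJ}y_i^2\le\lambda^2\bar b_JS_J .$$
On this event, define $T'_{ij}:=\theta_{iJ}y_i^2/S_J$ for $j\in J$. Then $(T'q)_i=y_i^2$. Moreover $T'\in4\lambda^2\mathcal T$, because $\bar b_J\le4b_j$ for $j\in J$.

*Case $\nu=m$.* Apply Lemma 5 with $\omega_i^2=(Tq)_i$, $\bar x=(x,0)$ and $\mathcal U=\{0\}\times\mathbb R^m$. With probability at least $74/75$, the functional $w\mapsto y^\top w$ is dominated on $\mathbb R\bar x+\mathcal U$ by the seminorm $\Lambda\sum_i\omega_i|w_i|$. By the Hahn–Banach theorem, it has a dominated extension $w\mapsto y'^\top w$ to $\mathbb R^p$. Then $|y_i'|\le\Lambda\omega_i$, which is (9) with $T'=\Lambda^2T$. The claim is proved.

Since $1/75<1/60$, Lemma 1(i) gives a realization that satisfies (9), $Q\ge0$ and $(\xi,\xi')\ne0$. Fix it. By Lemma 4(iii),
$$y'=\sqrt8\,\Lambda E^\top\hat\xi\qquad\text{for some }E\in\mathcal B.$$
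As $\hat\xi_j\le\max_\pm|\xi_j\pm\xi_j'|$, there are diagonal matrices $J_\pm$ with entries in $[-1,1]$ such that
$$\hat\xi=J_+(\xi+\xi')+J_-(\xi-\xi').$$
They are diagonal in the eigenbasis of $\Delta\Delta^\top$, so $J_\pm E\in\mathcal B$. By (6),
$$\Theta_\pm:=\Theta_0+2\sqrt8\,\Lambda J_\pm E\in\mathcal I(c(1+\nu)).$$
Also $\frac12\sum_\pm(\Theta_\pm-\Theta_0)^\top(\xi\pm\xi')=y'$. By (9), the pair $(t,\Theta)=(\pm1,\Theta_\pm)$, with equal probabilities, satisfies (5). Lemma 3 now contradicts the hypothesis. $\square$

**Remark 1.** The gain can be found without knowing the nonlinear feedback. With $Y=KP$ and a Schur complement, (3) for the forms (7) is an LMI in $(P,Y,\tau)$ with at most $N+1$ multipliers. The proof shows that this LMI is feasible under the hypothesis of Theorem 1.

The constant $c$ that results from the proof is large. The next result gives a small explicit factor for well-conditioned disturbance bounds. Its first part is the discrete-time counterpart of the result in [9].

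**Proposition 1.**

- (i) Let $\mathcal E=\{\Theta:(\Theta-\Theta_0)R(\Theta-\Theta_0)^\top\preceq S\}$ with $R\succ0$ and $S\succeq0$. If some map quadratically stabilizes $\mathcal E$ with $P$, then so does a linear gain.
- (ii) If $\chi=\operatorname{cond}\Delta<\infty$, then Theorem 1 holds with $\sqrt{1+\chi}$ in place of $c(1+\nu)$.

*Proof of Proposition 1.* (i) Apply Lemma 2 with the single pair $\alpha(\xi)=\xi^\top S\xi$, $\beta(y)=y^\top Ry$. It suffices to exclude (II).

Write the Gaussian vector in (II) as the image of a standard Gaussian vector $\gamma$ under an injective linear map. Rotate $\gamma$ so that $\alpha(\xi)+\alpha(\xi')-\beta(y)$ is a diagonal form in $\gamma$. Now replace $\gamma$ by independent uniform signs. This form then equals its mean at every outcome, and $\mathbb EQ$ is unchanged. Hence some nonzero $(\xi,\xi',y)\in\mathcal V$ satisfies
$$Q\ge0,\qquad\beta(y)\le\alpha(\xi)+\alpha(\xi').$$
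In particular $(\xi,\xi')\ne0$.

The equation $\alpha(\xi+t\xi')=\alpha(\xi)+\alpha(\xi')$ has two real roots with product $-1$ (take $\pm1$ if $\alpha(\xi')=0$). The centered distribution on these roots has $\mathbb Et^2=1$. For each root, put $\eta:=\xi+t\xi'$ and
$$\Theta:=\Theta_0+S\eta y^\top/\alpha(\eta).$$
If $\alpha(\eta)=0$, then $y=0$ and we put $\Theta:=\Theta_0$. In either case $\Theta\in\mathcal E$ and $(\Theta-\Theta_0)^\top\eta=y$. Lemma 3 gives a contradiction.

(ii) Let $\tau:=\epsilon^2/(\sigma_{\min}(\Delta)\sigma_{\max}(\Delta))$. The inequality
$$(\Theta-\Theta_S)(\Theta-\Theta_S)^\top+\tau(X_1-\Theta W)(X_1-\Theta W)^\top\preceq\epsilon^2I+\tau\Delta\Delta^\top$$
defines a set $\mathcal E\supseteq\mathcal I(1)$, which has the form in (i) after completing the square. We have $\tau\Delta\Delta^\top\preceq\chi\epsilon^2I$ and $\epsilon^2I\preceq\chi\tau\Delta\Delta^\top$. Therefore $\mathcal E\subseteq\mathcal I(\sqrt{1+\chi})$, and (i) applies. $\square$

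### B. Instances where nonlinear feedback does better

We use a source with two integrating modes, driven by $n$ actuators that point in equally spaced directions of the plane. The experiment is chosen so that the error of each actuator is nearly perpendicular to its nominal direction. A switching law selects the actuator aligned with the state, whose error then does little harm. A linear gain cannot make this selection.

Let $n=m=N\ge3$ and $M>1$. For $j=1,\dots,n$, set
$$g_j:=\Big(\cos\frac{\pi j}n,\ \sin\frac{\pi j}n\Big)^\top,\qquad h_j:=\Big(-\sin\frac{\pi j}n,\ \cos\frac{\pi j}n\Big)^\top .$$
Let $G:=[g_1\cdots g_n]$ and $H:=[h_1\cdots h_n]$, so that $HH^\top=\frac n2I_2$. Define
$$\Pi:=\frac2nH^\top H,\qquad L:=\frac4{\pi n}H^\top G,\qquad D:=\operatorname{diag}(M,M^2,\dots,M^n).$$
Then $\Pi$ is an orthogonal projection, $H\Pi=H$, $HL=\frac2\pi G$ and $\Pi L=L$. The instance is
$$A_S=D\Pi D^{-1},\qquad B_S=\epsilon DLD^{-1},\qquad U_0=D^2,\qquad\Delta=\epsilon D^2. \tag{10}$$
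The data are generated by a target equal to the source, from $x(0)=0$ and with zero disturbance. Assumption 1 holds, and $\operatorname{cond}\Delta=M^{2n-2}$.

In the coordinates $\tilde x:=D^{-1}x$, $\tilde u:=\epsilon D^{-1}u$ and $\zeta:=H\tilde x$, consider the switching law
$$\tilde u=-\mu\,(g_j^\top\zeta)\,e_j,\qquad j\in\arg\max_l|g_l^\top\zeta|, \tag{11}$$
where $e_j$ is the $j$th standard basis vector.

**Theorem 2.** Let $n\ge3$, $M>1$, and
$$\ell:=\sin\frac\pi{2n}+\frac\pi n\,\frac{3M-1}{(M-1)^2},\qquad\bar\kappa(n,M):=\frac2{\pi\ell}\cos\frac\pi{2n}.$$
Suppose that $1\le\kappa<\bar\kappa(n,M)$. For all sufficiently small $\epsilon>0$, the instance (10) has the following properties.

- (i) No linear gain quadratically stabilizes $\mathcal I(1)$.
- (ii) For a suitable $\mu>0$, the law (11) quadratically stabilizes $\mathcal I(\kappa)$, with a uniform exponential rate.

*Proof of Theorem 2.* Write $\Theta=\Theta_S+[E_A\ \ \epsilon DFD^{-1}]$. The dynamics become
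$$\tilde x^+=(\Pi+D^{-1}E_AD)\tilde x+(L+F)\tilde u .$$
Membership in $\mathcal I(\kappa)$ means
$$\big\|[\epsilon^{-1}E_A\ \ DFD^{-1}]\big\|\le\kappa,\qquad\big\|\epsilon^{-1}D^{-2}E_AX_0+D^{-1}FD\big\|\le\kappa. \tag{12}$$

(i) By (12), $\mathcal I(1)$ contains all systems with $E_A=0$ and $F$ diagonal, $|F_{jj}|\le1$. Suppose that (2) holds for these systems, with $K$ and $P$ expressed in the new coordinates.

For a unit vector $v\in\mathbb R^2$, evaluate (2) at $\xi=H^\top v$. Since $\Pi\xi=\xi$, we obtain $\xi^\top(L+F)KP\xi<0$. Denoting the rows of $KPH^\top$ by $k_j^\top$, this reads
$$\sum_j\Big(\frac2\pi g_j^\top v+F_{jj}\,h_j^\top v\Big)k_j^\top v<0. \tag{13}$$
Choose $F_{jj}=-\operatorname{sgn}(g_j^\top v)\operatorname{sgn}(h_j^\top v)$, and write $v=g_j\cos\varphi+h_j\sin\varphi$. The $j$th bracket in (13) becomes
$$\frac2\pi\cos\varphi-\operatorname{sgn}(\cos\varphi)\,|\sin\varphi| .$$
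This function is even, so its mean against $\sin\varphi$ is zero. Its mean against $\cos\varphi$ is $\frac1\pi-\frac1\pi=0$. Hence the left side of (13) has mean zero over the unit circle, a contradiction.

(ii) Fix $\kappa'\in(\kappa,\bar\kappa(n,M))$. Since $B_S$ is proportional to $\epsilon$, so is $X_0$. For small $\epsilon$, (12) therefore gives $\|DFD^{-1}\|\le\kappa'$ and $\|D^{-1}FD\|\le\kappa'$. Comparing entries,
$$|F_{ij}|\le\kappa'M^{-|i-j|}. \tag{14}$$

Let $j$ be as in (11). The angle between $\zeta$ and the line spanned by $g_j$ is at most $\pi/(2n)$. Thus
$$|g_j^\top\zeta|\ge|\zeta|\cos\frac\pi{2n},\qquad|h_j^\top\zeta|\le|\zeta|\sin\frac\pi{2n},\qquad|h_i^\top\zeta|\le|\zeta|\Big(|i-j|+\frac12\Big)\frac\pi n .$$
Since $\sum_{l\ge1}(2l+1)M^{-l}=(3M-1)/(M-1)^2$, (14) implies $|\zeta^\top HFe_j|\le\kappa'\ell|\zeta|$.

Take the positive definite form $V:=|H\tilde x|^2+|(I-\Pi)\tilde x|^2$, and omit the term $E_A$ for the moment. Then
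$$\zeta^+=\zeta-\mu(g_j^\top\zeta)\Big(\frac2\pi g_j+HFe_j\Big),\qquad(I-\Pi)\tilde x^+=-\mu(g_j^\top\zeta)(I-\Pi)Fe_j .$$
Consequently $V^+\le(1-2\mu c_3+\mu^2c_4)|\zeta|^2$, where
$$c_3:=\cos\frac\pi{2n}\Big(\frac2\pi\cos\frac\pi{2n}-\kappa'\ell\Big)>0$$
and $c_4$ depends only on $n$, $M$ and $\kappa'$. For a small $\mu$, independent of $\epsilon$, this gives $V^+\le(1-\mu c_3)V$.

The omitted term changes $\sqrt{V^+}$ by $O(\epsilon)\sqrt V$, uniformly over $\mathcal I(\kappa)$. The contraction therefore persists for small $\epsilon$. $\square$

The two theorems together solve Problem 1.

**Corollary 1.** For all $n,m,N\ge1$ and $1\le\chi\le\infty$,
$$\frac1{10}\min\{n,m,N,1+\lfloor\log_{16}\chi\rfloor\}\le\kappa^\star(n,m,N,\chi)\le c\big(1+\min\{n,m,N,2+\log_2\chi\}\big).$$

*Proof of Corollary 1.* The upper bound follows from Theorem 1, because $\nu(W)\le N$ and $\nu(\Delta)\le\min\{n,2+\log_2\chi\}$.

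Let $k$ be the minimum on the left. If $k<10$, the lower bound follows from $\kappa^\star\ge1$. Otherwise, apply Theorem 2 in dimension $k$ with $M=4$. Then $\operatorname{cond}\Delta=16^{k-1}\le\chi$ and $\ell\le31\pi/(18k)$. Hence
$$\bar\kappa(k,4)\ge\frac{36k}{31\pi^2}\cos\frac\pi{20}>\frac k{10}.\qquad\square$$

**Remark 2.** Theorem 2(i) concerns the design problem (2) itself, so it cannot be overcome by a less conservative LMI for that problem. It does not exclude a gain that makes each system in $\mathcal I(1)$ Schur stable without a common quadratic Lyapunov function.

## IV. Case Studies

### A. Third order system

Three samples suffice for a separation. For $n=3$ and $M=100$ we have $\ell<0.532$ and $\bar\kappa(3,100)>1.03$. Theorem 2 with $\kappa=1$ gives a set for which the design problem of [1] has no solution. Switching among three gains quadratically stabilizes the same set.

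As $M\to\infty$, the factor $\bar\kappa(n,M)$ tends to $\frac2\pi\cot\frac\pi{2n}$. This is about $1.10$ for $n=3$, and is asymptotic to $4n/\pi^2$ for large $n$. These instances are badly conditioned, and Theorem 1 shows that a large factor cannot occur otherwise.

### B. Isotropic disturbance bound

The simulations in [1] use $\Delta=\delta I$. There, Proposition 1 limits the factor to $\sqrt2$, provided that $\epsilon$ and $\delta$ are enlarged together. One may instead keep the data and $\delta$ fixed and ask only how distant the source can be. In this sense the advantage of nonlinear feedback is unbounded even for isotropic bounds.

**Proposition 2.** For every $n\ge10$, there is an instance with $m=n$, $N=2n$ and $\Delta=\delta I$ that has the following properties. No linear gain quadratically stabilizes $\mathcal I(1)$. The law (11) quadratically stabilizes the set obtained from $\mathcal I(1)$ by replacing $\epsilon$ with $n\epsilon/10$ and keeping $\delta$ fixed.

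*Proof of Proposition 2.* Take the source and the experiment in (10) with $M=4$. Put
$$\kappa:=n/10,\qquad\delta:=\kappa\epsilon M^{2n},\qquad\Xi:=(\delta^2I-\kappa^2\epsilon^2D^4)^{1/2}.$$
Continue the experiment for $n$ more steps, with zero input and with the columns of $\Xi$ as disturbances. Assumption 1 holds with $\Delta=\delta I$, and all states are $O(\epsilon)$. The data constraint reads
$$\big\|[-\epsilon DFD\ \ \ \Xi]-E_AX_0\big\|\le\delta .$$

This constraint holds for $E_A=0$ and diagonal $F$ with $|F_{jj}|\le1$. The proof of Theorem 2(i) therefore applies.

If $\|E_A\|\le\kappa\epsilon$, then $E_AX_0=O(\epsilon^2)$, and the constraint gives
$$\epsilon^2(DFD)(DFD)^\top\preceq\kappa^2\epsilon^2D^4+O(\epsilon^3)I .$$
Thus $\|D^{-1}FD\|\le\kappa+O(\epsilon)$. The ball of radius $\kappa\epsilon$ gives $\|DFD^{-1}\|\le\kappa$. So (14) holds for small $\epsilon$, and the proof of Theorem 2(ii) applies. $\square$

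## V. Conclusion

For quadratic stabilization, linear feedback loses nothing on a ball around the source, or on a bounded data-consistent set alone. On their intersection, it can lose a factor of order $\min\{n,m,N,1+\log\chi\}$ in the jointly tolerated distance and disturbance level, and it never loses more than this order. Linear gains are thus within a constant factor of the best state feedback when the number of inputs, or the conditioning of the disturbance bound, is bounded.

Our constants are not sharp. We also leave open a tractable synthesis of nonlinear laws for general data, and the size of the loss when no common quadratic Lyapunov function is required.

## Appendix

*Proof of Lemma 1.* Write the Gaussian vector as a linear image of a standard Gaussian vector $\gamma$.

(i) After a rotation, $X:=Q-\mathbb EQ=\sum_k\lambda_k(\gamma_k^2-1)$. We may assume $X\not\equiv0$. We have $\mathbb EX^2=2\sum_k\lambda_k^2$ and
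$$\mathbb EX^4=3(\mathbb EX^2)^2+48\sum_k\lambda_k^4\le15(\mathbb EX^2)^2 .$$
Hölder's inequality gives $(\mathbb E|X|)^2\ge(\mathbb EX^2)^3/\mathbb EX^4\ge\mathbb EX^2/15$. On the other hand,
$$(\mathbb E|X|)^2=4(\mathbb E\max\{X,0\})^2\le4\,\mathbb P(X\ge0)\,\mathbb EX^2 .$$
Hence $\mathbb P(Q\ge0)\ge\mathbb P(X\ge0)\ge1/60$.

(ii) After a rotation, $S-R=\sum_k\lambda_k\gamma_k^2$. Let $\lambda_+$ be the sum of the positive $\lambda_k$, and $-\lambda_-$ the sum of the negative ones. Then $\lambda_-\le\mathbb ER\le1/4$ and $\lambda_+\ge\mathbb ES-1/4$. Therefore
$$(\mathbb Ee^{R-S})^{-2}=\prod_k(1+2\lambda_k)\ge(1+2\lambda_+)(1-2\lambda_-)\ge\mathbb ES .$$

(iii) If $\mathbb ES=0$, both forms vanish almost surely. Otherwise, apply (ii) to $R/(4\mathbb ES)$ and $\lambda^2S/(4\mathbb ES)$, and use Markov's inequality. $\square$

*Proof of Lemma 4.* (i) The case $s=0$ is immediate. For $s>0$, split $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(1)}$ collects the coordinates with $b_j\ge s$. The seminorm $\sqrt{\beta_s(y)}$ is bounded both by $|y|$ and by $|W^\top y|/\sqrt s$. Hence
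$$\beta_s(E^\top\xi)\le\Big(2\epsilon|\xi^{(1)}|+\frac{2|\Delta^\top\xi^{(2)}|}{\sqrt s}\Big)^2\le8\Big(\epsilon^2|\xi^{(1)}|^2+\frac{|\Delta^\top\xi^{(2)}|^2}s\Big)=\alpha_s(\xi).$$

(ii) The set $\mathcal T\bar q$ is compact and convex. With each of its points, it contains all smaller nonnegative vectors. If it does not contain $\bar p$, there is therefore $\eta\ge0$ such that
$$\eta^\top\bar p>\max_{T\in\mathcal T}\eta^\top T\bar q=\sum_j\psi(b_j)\bar q_j ,$$
where
$$\psi(b):=\max\Big\{\eta^\top\theta:\ \theta\ge0,\ \sum_i\theta_i\le1,\ \sum_ia_i\theta_i\le b\Big\}.$$
The function $\psi$ is the least nondecreasing concave majorant, on $[0,\infty)$, of the points $(0,0)$ and $(a_i,\eta_i)$. It is nonnegative, piecewise linear with breakpoints among the $a_i$, and eventually constant. So it is a nonnegative combination of the $\phi_s$. The hypothesis then gives
$$\eta^\top\bar p\le\sum_i\psi(a_i)\bar p_i\le\sum_j\psi(b_j)\bar q_j,$$
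a contradiction.

(iii) Define $(E^\top)_{ij}:=y_iT_{ij}\xi_j/\sum_lT_{il}\xi_l^2$. If the denominator vanishes, then $y_i=0$ and we take a zero row. Then $E^\top\xi=y$. For any $v\in\mathbb R^n$, the Cauchy–Schwarz inequality gives
$$(E^\top v)_i^2\le\epsilon^2\sum_jT_{ij}v_j^2 .$$
Summing over $i$, with weights $1$ and then $a_i$, yields $|E^\top v|\le\epsilon|v|$ and $|W^\top E^\top v|\le|\Delta^\top v|$. $\square$

*Proof of Lemma 5.* Discard the coordinates with $\mathbb Ey_i^2=0$, which contribute to neither side. By rescaling the remaining coordinates, assume $\mathbb Ey_i^2=\mathbb E\omega_i^2=1$.

We first bound the coordinates of the vectors in $\mathcal U$. Take an Auerbach basis of $\mathcal U$ for the $\ell_1$ norm, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $s_i$ be the sum of the absolute values of their $i$th entries. Then
$$\sum_is_i\le m,\qquad|u_i|\le s_i\|u\|_1\quad\text{for all }u\in\mathcal U. \tag{15}$$

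Next, write $\bar x=X\gamma$ with $\gamma$ standard Gaussian. Adding elements of $\mathcal U$ to the columns of $X$ does not change $\mathbb R\bar x+\mathcal U$. We may therefore assume that $X$ minimizes, under such additions, the sum of the Euclidean norms $\rho_i$ of its rows.

The subgradient condition for this minimum gives a matrix $\hat X$ with $X=\operatorname{diag}(\rho)\hat X$. Its rows have norm at most one, and its columns are orthogonal to $\mathcal U$. Thus $g:=\hat X\gamma$ satisfies
$$\bar x_i=\rho_ig_i,\qquad g\perp\mathcal U,\qquad\mathbb Eg_i^2\le1,$$
with equality in the last relation when $\rho_i>0$. If $X\ne0$, rescale so that $\sum_i\rho_i=1$, and put $Z:=\sum_i\rho_ig_i^2$. Then $\mathbb EZ=1$ and $\|\bar x\|_1\le\sqrt Z$. With $\theta:=(150e)^{-2}$, Lemma 1(ii) gives
$$\mathbb P(Z<\theta)\le\mathbb Ee^{1-Z/\theta}\le e\sqrt\theta=1/150 .$$
If $X=0$, we put $Z:=1$ and take $t=0$ below.

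Define $\sigma_i:=(1+g_i^2+y_i^2)^{1/2}$ and $\|w\|_*:=\sum_i\sigma_i|w_i|$. Let $w=t\bar x+u$ with $u\in\mathcal U$, and suppose $Z\ge\theta$. Then
$$|t|Z=|g^\top w|\le\|w\|_*,\qquad\|u\|_1\le\|w\|_1+|t|\sqrt Z\le\frac2\theta\|w\|_* .$$
Together with (15), this gives
$$|w_i|\le\frac2\theta(\rho_i+s_i)\,\sigma_i\,\|w\|_*. \tag{16}$$

For $\lambda>0$, let
$$J:=\{i:\sigma_i>\lambda\omega_i\},\qquad Y:=\sum_{i\in J}(\rho_i+s_i)\sigma_i^2 .$$
We have $\sigma_i^2\le16e^{\sigma_i^2/16}$, and the indicator of $i\in J$ is at most $e^{(\sigma_i^2-\lambda^2\omega_i^2)/16}$. By Lemma 1(ii),
$$\mathbb E\big[\sigma_i^2\,\mathbf 1_{i\in J}\big]\le16e^{1/8}\,\mathbb E\exp\Big(\frac{g_i^2+y_i^2}8-\frac{\lambda^2\omega_i^2}{16}\Big)\le\frac{73}\lambda .$$
Hence $\mathbb EY\le73(m+1)/\lambda$. Choose $\lambda:=43800(m+1)/\theta$, so that $\mathbb P(Y>\theta/4)\le1/150$.

With probability at least $74/75$, both $Z\ge\theta$ and $Y\le\theta/4$ hold. On this event, (16) gives $\sum_{i\in J}\sigma_i|w_i|\le\frac12\|w\|_*$ for every $w\in\mathbb R\bar x+\mathcal U$. Therefore
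$$\sum_i|y_iw_i|\le\|w\|_*\le2\sum_{i\notin J}\sigma_i|w_i|\le2\lambda\sum_i\omega_i|w_i| .$$
This proves the lemma with $c_1=87600/\theta$. $\square$
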